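# On the Cost of Replacing the Modified Newton Method by Derivative-Free Methods in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton method solves a nondifferentiable equation $F(x)=0$ with the help of a smooth operator $G$ for which $F-G$ has a small relative Lipschitz constant $M$. We ask whether such an equation in $\mathbb R^d$ can be solved from values of $F$ alone. Suppose that neither $G$ nor the norm defining $M$ is given. For every fixed $M>0$ and all large $d$, we show that a deterministic method working with $\lfloor d^{1/30}\rfloor$ binary digits can be forced to spend $2^{\lfloor d^{1/30}\rfloor}$ evaluations without halving the residual. This happens even for affine $G$ and polynomially conditioned equations. For such equations, polynomially many evaluations of logarithmic precision suffice if $M<1$ is fixed and the norm is given or Hilbertian, and also if $M\le1/5$ and the method is randomized. The lower bound does not cover methods of unlimited precision.

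**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 65Y20, 49M15, 46B85

**Key Words:** Modified Newton Method, Nondifferentiable Operator, Derivative-Free Method, Lower Bound, Lipschitz Extension, Generalized Jacobian.

## 1. Introduction

This paper concerns the cost of solving an equation

$$F(x)=0 \tag{1.1}$$

whose operator need not be differentiable. The modified Newton method

$$x_{k+1}=x_k-G'(x_k)^{-1}F(x_k)\qquad(k\ge0) \tag{1.2}$$

borrows its derivative from a smooth model $G$. Its convergence was studied by Lai and Wu [18], Zabrejko and Nguen [23], and Argyros [1], among others. The basic hypothesis is $2K\eta\le(1-M)^2$ [1, Theorem 1]. Here $\eta$ bounds the first step, $K$ is a Lipschitz constant of $G'(x_0)^{-1}G'$, and $M<1$ is a Lipschitz constant of $G'(x_0)^{-1}(F-G)$.

These results assume that the user has found $G$. Much work seeks to replace derivatives by divided differences or other combinations of function values (see [5], [11]). This loses accuracy in high dimension. In the Euclidean norm, each column of a finite difference matrix has relative error at most $M$, which bounds the error of the matrix only by $M\sqrt d$. We therefore ask:

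*If the convergence hypotheses for (1.2) hold for some model and some norm, can (1.1) be solved with a moderate number of values of $F$?*

The question is already interesting for $x_0=0$ and an affine model $G(x)=F(0)+Ax$ on $\mathbb R^d$. With $\eta\le1$, the hypotheses read

$$\|A^{-1}(F(x)-F(y))-(x-y)\|\le M\|x-y\|\quad(x,y\in\mathbb R^d),\qquad \|A^{-1}F(0)\|\le1. \tag{1.3}$$

There is then a unique solution $x^\star$, and each step of (1.2) multiplies the error by at most $M$. The user of (1.2) does not need to know the norm.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and measure conditioning by a number $\kappa\ge1$ such that

$$|A|\le\kappa,\qquad |A^{-1}|\le\kappa,\qquad |x|/\kappa\le\|x\|\le|x|\quad(x\in\mathbb R^d). \tag{1.4}$$

A *method of precision $b$* chooses points $x_0=0,x_1,x_2,\dots$ with $|x_t|\le2^b$. At $x_t$ it receives an answer $\tilde F(x_t)$ satisfying

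$$|\tilde F(x_t)-F(x_t)|\le2^{-b}. \tag{1.5}$$

The method is *deterministic* if each point is a function of the preceding answers. This function is arbitrary, and only evaluations are counted. The output counts as the last point. We prove the following.

1. If $A$ and the norm are both unknown, deterministic methods of precision $b$ need more than $2^n$ evaluations to approach $x^\star$ once $d\ge Cn^{21}b^8/M^8$, even with $\kappa\le d^{1/4}$ (Theorem 1).
2. If the norm is known and $M<1$ is fixed, a deterministic method reaches accuracy $\varepsilon$ with $O(d^2\log^2(2\kappa/\varepsilon))$ evaluations (Theorem 7). For an unknown Hilbertian norm, the cost is polynomial in $d$, $\kappa$ and $\log(1/\varepsilon)$ (Section 4).
3. If both are unknown and $M\le1/5$, a randomized method succeeds with probability $0.99$ using $O(d^2\kappa^8+\log(1/\varepsilon))$ evaluations (Theorem 8).

The two upper bounds need only logarithmic precision. They use standard tools, and serve to identify the source of the difficulty in Theorem 1, which is the main result.

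Exponential lower bounds are known for Brouwer fixed points [12], where no regularity of the equation is assumed. For deterministic nonsmooth optimization, the linear lower bound of [16] was recently raised to an exponential one by Kornowski [17] and by Ding and Yuan [9]. Those results concern stationary points of a scalar function. For linear equations [6] and contractions in $\ell_p$ norms [8], the known lower bounds are at most linear in $d$ at fixed accuracy. To our knowledge, no superpolynomial bound has been published under (1.3).

The difficulty is that every evaluation reveals a whole vector, and all the answers must remain close to one invertible linear map. We keep the answers in a hyperplane, and choose the linear map and the norm afterwards.

## 2. A lower bound using a hidden norm

We begin with the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<M\le1/2$, and let $n$, $b$, $d$ be positive integers such that*

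$$d\ge C\,n^{21}\,b^8/M^8. \tag{2.1}$$

*For every deterministic method of precision $b$, there exist an operator $F:\mathbb R^d\to\mathbb R^d$, an orthogonal matrix $A$, a norm $\|\cdot\|$, and answers satisfying (1.5), such that:*

*(a) conditions (1.3) and (1.4) hold with $\kappa\le\min\{d^{1/4},\,Cn^5b^2/M^2\}$, and*

$$|F(0)|=\|A^{-1}F(0)\|=|x^\star|=1;$$

*(b) for all $0\le t<2^n$,*

$$|F(x_t)|\ge\|A^{-1}F(x_t)\|\ge1-2^{-b}\qquad\text{and}\qquad |x_t-x^\star|\ge0.99. \tag{2.2}$$

*If the method takes its points from a set whose distinct elements are at least $2^{-b}$ apart, such as $2^{-b}\mathbb Z^d$, then all the answers are exact.*

**Remark 2.** For fixed $M$ and large $d$, one may take $n=b=\lfloor d^{1/30}\rfloor$. The choice $n=b=\lceil\log^2d\rceil$ gives a superpolynomial bound for norms within a polylogarithmic factor of the Euclidean norm. By (1.3) and (2.2), the error is also large in the hidden norm:

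$$\|x_t-x^\star\|\ge\frac{1-2^{-b}}{1+M}.$$

The proof needs three lemmas. We write $\|c\|_1$ for the sum of the absolute values of the entries of $c$.

**Lemma 3.** *Let $\mathcal X$ and $\mathcal Y$ be finite subsets of the Euclidean unit ball of $\mathbb R^d$, and let $0<\mu<1/2$. If $2\,\#\mathcal X\,\#\mathcal Y<\exp(d\mu^2/2)$, then some orthogonal matrix $R$ satisfies $|\langle Rx,y\rangle|\le\mu$ for all $x\in\mathcal X$, $y\in\mathcal Y$.*

*Proof.* For a uniformly random $R$, each inequality fails with probability at most $2\exp(-d\mu^2/2)$, by the bound on spherical caps [2, Lemma 2.2]. Sum these probabilities. □

The next lemma expresses each point as a combination of normalized differences of points seen so far, with coefficients that are Lipschitz in $\ell_1$. It is an averaged form of Bartal's random decomposition [3], which was used online in [13]. Averaging to obtain a deterministic online construction appears in [4].

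**Lemma 4.** *Let $N=2^n$, and let $x_0=0,x_1,\dots,x_{N-1}$ satisfy $|x_t|\le2^b$. Put $v_{ij}=(x_j-x_i)/|x_j-x_i|$, with $v_{ij}=0$ if $x_i=x_j$. There are arrays $\gamma^t=(\gamma^t_{ij})_{0\le i,j<N}$ such that $\gamma^0=0$, the array $\gamma^t$ depends only on $x_0,\dots,x_t$ and vanishes unless $i,j\le t$, and*

$$\Big|x_t-\sum_{i,j}\gamma^t_{ij}v_{ij}\Big|\le2^{-b}, \tag{2.3}$$

$$\|\gamma^s-\gamma^t\|_1\le\Gamma\,|x_s-x_t|,\qquad \Gamma=81\,nb. \tag{2.4}$$

*If distinct points are at least $2^{-b}$ apart, the left side of (2.3) is zero.*

*Proof.* For $u\ge0$, let

$$f(u)=\max\Big\{0,\ \frac{N^{1-u}-1}{N-1}\Big\}.$$

Then $f(0)=1$, $f(u)=0$ for $u\ge1$, and $|f'|\le n\,(f+1/(N-1))$ away from $u=1$. Given $r>0$, set

$$f_i(x)=f(|x-x_i|/r),\qquad P_i=\prod_{j<i}(1-f_j),\qquad \varphi_i=f_iP_i.$$

We have $\sum_{i\le t}\varphi_i=1-P_{t+1}$ and $f_t(x_t)=1$. Hence $\varphi(x_t)$ is a probability vector that depends only on $x_0,\dots,x_t$. It is supported on indices $i\le t$ with $|x_i-x_t|<r$.

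Regard $\varphi$ as a function of the numbers $f_j\in[0,1]$. Then $\partial\varphi_j/\partial f_j=P_j$ and

$$\sum_{i>j}\Big|\frac{\partial\varphi_i}{\partial f_j}\Big|=P_j\sum_{i>j}f_i\prod_{j<l<i}(1-f_l)\le P_j.$$

Along a segment traversed with unit speed, we therefore have, almost everywhere,

$$\sum_i|\dot\varphi_i|\le2\sum_jP_j|\dot f_j|\le\frac{2n}{r}\Big(\sum_j\varphi_j+\frac N{N-1}\Big)\le\frac{6n}{r}. \tag{2.5}$$

For $-b\le k\le b$, let $\varphi^k$ be this vector function with $r=r_k=2^{-k}$. Let $\varphi^{-b-1}$ be the constant probability vector concentrated at index $0$. It has the same support and Lipschitz properties, with $r_{-b-1}=2^{b+1}$. Define

$$\gamma^t_{ij}=|x_j-x_i|\sum_{k=-b}^{b}\varphi^{k-1}_i(x_t)\,\varphi^k_j(x_t).$$

Then $\gamma^0=0$, and summation over $k$ telescopes to

$$\sum_{i,j}\gamma^t_{ij}v_{ij}=\sum_j\varphi^b_j(x_t)\,x_j.$$

The right side is an average of points at distance less than $2^{-b}$ from $x_t$. This proves (2.3) and the last assertion.

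By (2.5), the arrays $(\varphi_i^{k-1}\varphi_j^k)$ at $x_s$ and at $x_t$ differ in $\ell_1$ by at most $9n|x_s-x_t|/r_k$. On the support of either array, $|x_j-x_i|\le3r_k$. Each of the $2b+1\le3b$ values of $k$ thus contributes at most $27n|x_s-x_t|$ to (2.4). □

The third lemma is the heart of the argument. It assigns to vectors, as they arrive, images in a fixed hyperplane. A combination with moderate coefficients can then have a small image only if it is itself small.

For a set known in advance, this is related to the convex hull distortion of [19], [20], where inner products between one new vector and a fixed set are also reproduced. To handle adaptively chosen vectors, we combine that idea with the classical Rademacher–Menshov decomposition of a triangle into dyadic squares.

**Lemma 5.** *Let $m=2^p$ with $p\ge2$, let $0<\theta<1$, and put $\beta=\sqrt{p+2}$. Assume*

$$d\ge24\,\beta^{10}/\theta^4, \tag{2.6}$$

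*and fix a unit vector $e\in\mathbb R^d$. Suppose that vectors $v_1,\dots,v_m$ with $|v_t|\le1$ arrive one at a time. One can choose $z_t\perp e$ with $|z_t|\le\beta$, knowing only $v_1,\dots,v_t$, so that for all $c\in\mathbb R^m$,*

$$\Big|\sum_tc_tv_t\Big|^2\le2\beta\,\|c\|_1\Big|\sum_tc_tz_t\Big|+4\theta\,\|c\|_1^2. \tag{2.7}$$

*Proof.* Put $\mu=\theta^2/(2\beta^4)$. By (2.6), $d\mu^2/2\ge3p$, so

$$\exp(d\mu^2/2)>m^4\ge2(p+2)m^2. \tag{2.8}$$

Call $S=I\times J$ a *square* if either $I=J$ is a singleton, or $I$ and $J$ are the left and right halves of a dyadic subinterval of $\{1,\dots,m\}$. The squares partition $\{(s,t):s\le t\}$. Each index belongs to the first factor of at most $p+1$ squares, and to the second factor of at most $p+1$ squares.

When $v_{\max I}$ arrives, choose an orthogonal matrix $R_S$ for the square $S=I\times J$, treating simultaneous squares in any order. We require each $R_Sv_s$, $s\in I$, to have inner product of modulus at most $\mu$ with $e$ and with all vectors $R_{S'}v_{s'}$ belonging to earlier squares. There are at most $(p+1)m$ such vectors, so Lemma 3 and (2.8) permit this choice.

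Let $g_{S,s}$ be the orthogonal projection of $R_Sv_s$ onto $e^\perp$. With $\delta_{SS'}$ the Kronecker symbol,

$$\big|\langle g_{S,s},g_{S',s'}\rangle-\delta_{SS'}\langle v_s,v_{s'}\rangle\big|\le\mu+\mu^2\le2\mu. \tag{2.9}$$

For $t\in J$, let

$$u_{S,t}=\sum_{s\in I}a_{S,t,s}\,v_s,\qquad \sum_{s\in I}|a_{S,t,s}|\le1/\theta,$$

be the point nearest to $v_t$ in the convex hull of $\{\pm v_s/\theta:s\in I\}$. This hull contains $0$, so $|u_{S,t}|\le1$ and $|v_t-u_{S,t}|\le1$. The nearest point satisfies $\langle v_t-u_{S,t},\,\pm v_s/\theta-u_{S,t}\rangle\le0$. Consequently,

$$|\langle v_t-u_{S,t},v_s\rangle|\le\theta\qquad(s\in I). \tag{2.10}$$

Define

$$z_t=\sum_{S:\ t\in J}\ \sum_{s\in I}a_{S,t,s}\,g_{S,s},\qquad \psi_s=\sum_{S:\ s\in I}g_{S,s}.$$

If $t\in J$, then $\max I\le t$, so $z_t$ is available at time $t$. The vectors $\psi_s$ are used only in the analysis. By (2.9),

$$|z_t|^2\le(p+1)+\frac{2\mu(p+1)^2}{\theta^2}\le\beta^2,\qquad |\psi_s|^2\le(p+1)+2\mu(p+1)^2\le\beta^2.$$

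Now expand $\langle\psi_s,z_t\rangle$ using (2.9). The total error is at most $2\mu(p+1)^2/\theta\le\theta$. If $s\le t$, the main term is $\langle v_s,u_{S,t}\rangle$, where $S$ is the unique square containing $(s,t)$. If $s>t$, there is no main term. Together with (2.10), this gives

$$\big|\langle\psi_s,z_t\rangle-\mathbf 1_{s\le t}\,\langle v_s,v_t\rangle\big|\le2\theta.$$

It follows that

$$\Big|\sum_tc_tv_t\Big|^2\le2\sum_{s\le t}c_sc_t\langle v_s,v_t\rangle\le2\Big\langle\sum_sc_s\psi_s,\ \sum_tc_tz_t\Big\rangle+4\theta\|c\|_1^2.$$

Since $|\sum_s c_s\psi_s|\le\beta\|c\|_1$, we obtain (2.7). □

We also use the extension theorem of Johnson, Lindenstrauss and Schechtman [15]. It provides an absolute constant $C_0\ge1$ with the following property. A Lipschitz map from a subset of $k\ge2$ points of a metric space into a Banach space extends to the whole metric space, with its Lipschitz constant multiplied by at most $C_0\log_2k$.

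*Proof of Theorem 1.* Put $N=2^n$, $p=2n$, $m=N^2$, $\beta=\sqrt{p+2}$, and

$$\Lambda=\frac{4C_0(n+1)\Gamma}{M},\qquad \theta=\frac1{64\Lambda^2},\qquad \sigma=\frac1{32\beta\Lambda},\qquad \lambda=\frac\sigma\Lambda,\qquad \mu=\frac{\theta^2}{2\beta^4}.$$

For large $C$, condition (2.1) implies (2.6). These constants satisfy

$$4\beta\Lambda^2\mu\le\sigma^2,\qquad \mu\le\lambda,\qquad \mu\le\sigma/2. \tag{2.11}$$

*Step 1: the answers.* Fix a unit vector $e$. When the method chooses $x_t$, pass the vectors $v_{ij}$ with $\max\{i,j\}=t$ to Lemma 5, and call their images $z_{ij}$. For an array $c$, write $Vc=\sum c_{ij}v_{ij}$ and $Zc=\sum c_{ij}z_{ij}$. Give the answer

$$\tilde F(x_t)=e+Z\gamma^t. \tag{2.12}$$

By Lemmas 4 and 5, it depends only on $x_0,\dots,x_t$. Thus (2.12) determines a run of the method through $x_{N-1}$. By (2.4), repeated points receive equal answers.

*Step 2: the model and the norm.* After the run, use Lemma 3 and (2.8) to choose an orthogonal matrix $Q$ such that, for all indices,

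$$|\langle Qe,v_{ij}\rangle|\le\mu,\qquad |\langle Qz_{kl},v_{ij}\rangle|\le\beta\mu. \tag{2.13}$$

Set $A=Q^{-1}$, $W=V-QZ$, and

$$\|x\|=\min_c\big\{\,|x-Wc|+\lambda\|c\|_1\,\big\}. \tag{2.14}$$

This is a seminorm with $\|x\|\le|x|$ and $\|Wc\|\le\lambda\|c\|_1$. Since $|Wc|\le2\beta\|c\|_1$, we also have $|x|\le\kappa\|x\|$ for

$$\kappa=2\beta/\lambda=64\beta^2\Lambda^2=\beta^2/\theta.$$

Hence (2.14) is a norm and (1.4) holds. The two bounds on $\kappa$ follow from (2.6) and the definition of $\Lambda$.

Since $z_{ij}\perp e$, relations (2.11) and (2.13) give $|\langle Qe,Wc\rangle|\le\lambda\|c\|_1$. Therefore

$$|\langle Qe,x\rangle|\le\|x\|\quad(x\in\mathbb R^d),\qquad \|Qe\|=1. \tag{2.15}$$

*Step 3: differences of the chosen points remain long.* We claim that

$$\|x_s-x_t\|\ge\sigma\,|x_s-x_t|\qquad(0\le s,t<N). \tag{2.16}$$

Otherwise some unit vector $v=v_{ij}$ has $\|v\|<\sigma$. There is then an array $c$ with $|v-Wc|<\sigma$ and $\|c\|_1<\Lambda$. We have $v-Wc=(v-Vc)+QZc$, and (2.13) gives

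$$|\langle v-Vc,\,QZc\rangle|\le(1+\Lambda)\Lambda\beta\mu\le2\beta\Lambda^2\mu.$$

By (2.11),

$$|v-Vc|^2+|Zc|^2\le\sigma^2+4\beta\Lambda^2\mu\le2\sigma^2.$$

In particular, $|v-Vc|\le1/16$ and $|Zc|\le2\sigma$. Now (2.7) yields

$$|Vc|^2\le4\beta\Lambda\sigma+4\theta\Lambda^2=\tfrac18+\tfrac1{16}<\tfrac14.$$

Thus $|v|<1/2+1/16$, a contradiction.

*Step 4: the operator.* Put $x^\star=-Qe$, and define

$$H(x_t)=W\gamma^t\quad(0\le t<N),\qquad H(x^\star)=0.$$

From (2.4) and (2.16),

$$\|H(x_s)-H(x_t)\|\le\lambda\Gamma|x_s-x_t|\le\frac\Gamma\Lambda\,\|x_s-x_t\|. \tag{2.17}$$

To treat the point $x^\star$, note that $x_t=|x_t|\,v_{0t}$. By (2.11), (2.13), (2.15) and (2.16),

$$\|x_t-x^\star\|\ge1-\mu|x_t|\ge1-\tfrac12\|x_t\|,\qquad \|x_t-x^\star\|\ge\|x_t\|-1.$$

Adding these inequalities gives $\|x_t\|\le4\|x_t-x^\star\|$. In particular, $x_t\ne x^\star$. Since $H(0)=0$, estimate (2.17) now shows that $H$ has Lipschitz constant at most $4\Gamma/\Lambda$ on its whole domain, which has at most $2^{n+1}$ points.

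By the extension theorem, $H$ extends to $(\mathbb R^d,\|\cdot\|)$ with Lipschitz constant at most $4C_0(n+1)\Gamma/\Lambda=M$. Define

$$F(x)=e+A\,(x-H(x)).$$

Then $F(0)=e$ and $F(x^\star)=0$. Together with (2.15), this proves (a).

*Step 5: agreement with the answers.* By the definitions of $W$ and $A$,

$$F(x_t)=e+Z\gamma^t+A\,(x_t-V\gamma^t).$$

By Lemma 4, the last term has Euclidean length at most $2^{-b}$, and it vanishes for separated points. Hence the answers (2.12) satisfy (1.5), and they are exact in the separated case. Using (2.15) and $Z\gamma^t\perp e$, we get

$$|F(x_t)|\ge\|QF(x_t)\|\ge\langle e,F(x_t)\rangle\ge1-2^{-b}.$$

Finally, $|x_t-x^\star|^2\ge|x_t|^2-2\mu|x_t|+1\ge1-\mu^2$. This proves (b). □

**Remark 6.** The precision enters only through the number of scales in Lemma 4. The proof gives no bound for methods that receive exact values at arbitrarily close points.

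## 3. Semilocal convergence using function values only

We next show that a known norm makes the model unnecessary. The method applies the center of gravity method [21] to the unknown matrix $A^{-1}$. For smooth optimization, a related idea of learning the matrix during the iteration appears in [14].

**Theorem 7.** *Let a norm on $\mathbb R^d$ with closed unit ball $\overline U$ be given, together with $\kappa\ge1$ and $q,\varepsilon\in(0,1)$. Let $F:\overline U\to\mathbb R^d$. Assume that, for some unknown matrix $A$, condition (1.4) holds and $T(x)=x-A^{-1}F(x)$ satisfies*

$$\|T(x)-T(y)\|\le q\|x-y\|,\qquad \|T(x)\|\le q\qquad(x,y\in\overline U). \tag{3.1}$$

*Put $\ell=\log(2\kappa/(\varepsilon(1-q)))$. Then a deterministic method of precision $O(\ell)$ finds $x$ with $\|x-x^\star\|\le\varepsilon$, using $O(d^2\ell^2/(1-q))$ evaluations in $\overline U$.*

*Proof.* The contraction principle gives a unique zero $x^\star\in\overline U$. Set

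$$\tau=\frac{1-q}{12\kappa^2},\qquad \delta=\frac{\varepsilon\tau(1-q)^2}{4\kappa^2},\qquad \rho=\frac{\delta}{12\kappa^2},$$

and take the least integer $b$ with $2^{-b}\le\delta/(4\kappa)$. On $\overline U$ we have $|x|\le\kappa\le2^b$, $|F|\le2\kappa^2$ and $|\tilde F|\le3\kappa^2$.

At evaluated points $x$, $y$, a matrix $B$ can be subjected to the tests

$$\|x-B\tilde F(x)\|\le1, \tag{3.2}$$

$$\|x-y-B(\tilde F(x)-\tilde F(y))\|\le q\|x-y\|+\delta. \tag{3.3}$$

Each test defines a closed convex set of matrices. If $|B-A^{-1}|\le\rho$, then $\|B\tilde F(x)-A^{-1}F(x)\|\le\delta/2$, so $B$ passes every test by (3.1).

The method proceeds in rounds. Let $\mathcal B$ be the set of matrices of Euclidean operator norm at most $2\kappa$ that pass all tests recorded so far. Let $B$ be its centroid.

Suppose first that $|B^{\mathsf T}u|<\tau$ for some $u$ with $|u|=1$. Choose $x\in\overline U$ maximizing $a=\langle u,x\rangle$. Since $u\in\overline U$, we have $a\ge1$. Evaluate $F$ at $x$ and $0$. Then

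$$\|x-B(\tilde F(x)-\tilde F(0))\|\ge\frac{a-6\kappa^2\tau}{a}\ge\frac{1+q}2>q+\delta.$$

So $B$ fails (3.3). Record this test and end the round.

Otherwise $|B^{-1}|\le1/\tau$. Let $k_0=\lceil\log(1/\delta)/(1-q)\rceil$, and compute

$$y_0=0,\qquad y_{k+1}=y_k-B\tilde F(y_k)\qquad(0\le k\le k_0).$$

At each step check (3.2) at $y_k$ and, for $k\ge1$, check (3.3) at $y_k$, $y_{k-1}$. At the first failure, record the test and end the round. Test (3.2) keeps all evaluations in $\overline U$.

If nothing fails, then $\|y_1-y_0\|\le1$ and $\|y_{k+1}-y_k\|\le q\|y_k-y_{k-1}\|+\delta$. Hence $\|B\tilde F(y_{k_0})\|\le2\delta/(1-q)$, and

$$\|y_{k_0}-x^\star\|\le\frac{\|A^{-1}F(y_{k_0})\|}{1-q}\le\frac{\kappa}{1-q}\Big(\frac{2\kappa\delta}{\tau(1-q)}+2^{-b}\Big)\le\varepsilon.$$

The method stops with $y_{k_0}$.

After an unsuccessful round, the new set $\mathcal B$ lies in a half-space bounded by a hyperplane through the old centroid. By Grünbaum's theorem [10], such a half-space contains at most the fraction $1-\exp(-1)$ of the volume. The ball $|B-A^{-1}|\le\rho$ always remains in $\mathcal B$. There are therefore at most $3d^2\log(2\kappa/\rho)$ unsuccessful rounds, and each round uses at most $k_0+2$ evaluations. □

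With randomization, the norm need not be known either. The tool is the classical spherical averaging formula (see [21]).

**Theorem 8.** *Assume (1.3) and (1.4) with $M\le1/5$, where $\kappa$ is known but $A$ and the norm are not. Let $0<\varepsilon<1$. A randomized method of precision $O(\log(2d\kappa/\varepsilon))$ finds $x$ with $\|x-x^\star\|\le\varepsilon$, with probability at least $0.99$, using $O(d^2\kappa^8+\log(1/\varepsilon))$ evaluations.*

*Proof.* Let $\xi$ be uniform on the Euclidean unit sphere. By Rademacher's theorem and the divergence theorem,

$$\bar A=d\;\mathbb E\big[(F(\xi)-F(0))\,\xi^{\mathsf T}\big]$$

is the mean of $F'$ over the Euclidean unit ball. Thus $\|A^{-1}\bar A-I\|\le M$ in the induced operator norm.

Let $\hat A$ be the corresponding empirical mean, formed from $\tilde F$ at $s=\lceil10^6d^2\kappa^8\rceil$ independent points. Since $|F(\xi)-F(0)|\le2\kappa^2$, the sampling error has mean square Frobenius norm at most $4d^2\kappa^4/s$. By Chebyshev's inequality, it is at most $1/(40\kappa^2)$ with probability at least $0.99$. The errors (1.5) add at most $2d\,2^{-b}$, which we also make at most $1/(40\kappa^2)$.

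On this event, $D=A^{-1}\hat A$ satisfies $\|D-I\|\le M+1/20\le1/4$. The map

$$x-\hat A^{-1}F(x)=D^{-1}\big((D-I)x+x-A^{-1}F(x)\big)$$

then has Lipschitz constant at most $\frac43(\frac14+\frac15)=\frac35$. The iterates $y_0=0$, $y_{k+1}=y_k-\hat A^{-1}\tilde F(y_k)$ therefore satisfy

$$\|y_k-x^\star\|\le\tfrac54\big(\tfrac35\big)^k+4\kappa\,2^{-b}.$$

Taking $k=O(\log(2/\varepsilon))$ and $b=O(\log(2d\kappa/\varepsilon))$ gives the required accuracy and keeps every iterate in the ball $|x|\le2^b$. □

## 4. Special cases and applications

**(1) Nonlinear models in a known norm.** Consider the setting of [1] in $\mathbb R^d$, with $x_0=0$ and $A=G'(0)$ satisfying (1.4). Let $\eta$ and $M<1$ be as in the introduction. Of $G'$, assume only the center-Lipschitz condition $\|A^{-1}(G'(x)-A)\|\le L\|x\|$. Suppose that $2L\eta<(1-M)^2$, and that these hypotheses hold on a ball whose radius $r$ satisfies

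$$\frac{1-M-\sqrt{(1-M)^2-2L\eta}}{L}<r<\frac{1-M}{L}.$$

On this ball, $T$ has Lipschitz constant at most $M+Lr$, and $\|T(x)\|\le\eta+Mr+Lr^2/2$. Theorem 7 therefore applies to $F(rx)/r$ with

$$q=\max\{M+Lr,\ \eta/r+M+Lr/2\}<1.$$

The equation is solved without evaluating $G$ or $G'$. Under (1.3), one can similarly take $r=2/(1-M)$ and $q=(1+M)/2$.

**(2) Unknown Hilbertian norms.** Assume (1.3) and (1.4) with $\|x\|^2=\langle Px,x\rangle$ for an unknown positive definite matrix $P$. Put $\alpha=(1-M)/\kappa^2$ and $B=PA^{-1}$. Then

$$\langle B(F(x)-F(y)),x-y\rangle\ge\alpha|x-y|^2,\qquad |B(F(x)-F(y))|\le2|x-y|.$$

Hence $x-(\alpha/4)BF(x)$ has Euclidean Lipschitz constant at most $1-\alpha^2/8$, and its value at $0$ has length at most $\alpha/4$. After rescaling the Euclidean ball of radius $4/\alpha$, Theorem 7 applies with the Euclidean norm and $q=1-\alpha^2/16$. The deterministic cost is polynomial in $d$, $\kappa$, $1/(1-M)$ and $\log(1/\varepsilon)$. Thus Theorem 1 depends essentially on non-Hilbertian geometry.

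**(3) Very small $M$.** By John's theorem (see [2]), every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Hilbertian one. Case (2) therefore gives a polynomial deterministic method for an arbitrary unknown norm when $M\le1/(2\sqrt d)$.

On the other hand, for large $d$, Theorem 1 applies with $M=d^{-1/9}$ and $n=b=\lfloor d^{1/300}\rfloor$. So, at this precision and with an unknown norm, every deterministic method of polynomial cost needs $M$ to decrease like a power of the dimension.

**(4) Nonsingular generalized Jacobians.** The usual regularity hypothesis for nonsmooth Newton methods is that Clarke's generalized Jacobian contains only nonsingular matrices [7], [22]. The operators in Theorem 1 satisfy a strong global form of it. Every $J$ in the closed convex hull of all their Jacobians obeys $\|A^{-1}J-I\|\le M$, so

$$|J|\le2d^{1/4},\qquad |J^{-1}|\le2d^{1/4}.$$

For deterministic derivative-free methods of precision at most $d^{1/30}$, this hypothesis therefore cannot ensure polynomial cost.

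**(5) Methods covered by Theorem 1.** The theorem applies to finite precision implementations of the secant, Steffensen, Kurchatov, Broyden and Anderson methods that use only values of $F$. It allows any memory, damping or restart rule. It also applies to any deterministic procedure of precision $b$ that builds $G$ from such values and then runs (1.2).

A few random bits do not help. A method using $n$ coin tosses and $2^n$ evaluations can be run on all outcomes by a deterministic method with $2^{2n}$ evaluations. If (2.1) holds with $2n$ in place of $n$, one operator $F$ defeats every outcome.

## Conclusion

In finite precision, a given smooth model can be worth $2^{\lfloor d^{1/30}\rfloor}$ evaluations of the nondifferentiable operator. For every fixed $M>0$ and all large $d$, each deterministic derivative-free method of precision at most $d^{1/30}$ fails for that long on an equation which the modified Newton method solves at rate $M$ in an unknown norm. For polynomially conditioned equations and fixed $M\le1/5$, the cost becomes polynomial if the norm is known, if it is Hilbertian, or if randomization is allowed.

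We have not settled the case of unlimited precision. The exact power of $d$ at which $M$ becomes small enough for deterministic methods also remains open.
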